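# On Learning with LAD from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logical analysis of data, LAD, classifies by a disjunctive normal form (DNF) whose terms compare features with cutpoints. Enumerating the relevant terms of an $s$-term DNF in $n$ features takes time $n^{O(\log s)}$. We show that measurement error makes this search almost polynomial, however the features depend on one another. Let the data come from an arbitrary distribution on a bounded cube. Let each feature be recorded with Gaussian noise and with one random offset shared by all examples. Then, for fixed perturbation sizes, accuracy and confidence, every $s$-term DNF of the recorded values can be learned from random examples in time $n\log n\cdot s^{O(\log\log s)}$. The cutpoints are unknown, no queries are made, and the output is a DNF with $O(s)$ terms.

## 1. Introduction

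Consider a table of numerical measurements in which every row is marked true or false. The Logical Analysis of Data, introduced by Hammer [1] and Crama et al. [2], explains the marks by *patterns*: conjunctions of conditions on the features that hold for no false row. Boros et al. [3] describe how numerical features are compared with cutpoints and how patterns are then enumerated. Jothishwaran et al. [4] placed LAD in the Probably Approximately Correct (PAC) model of Valiant [5]. They estimated the VC dimension of DNFs with few cubic terms, and asked when LAD is a feasible learning algorithm.

A small VC dimension ensures that a good set of patterns generalizes. The harder part of feasibility is finding the patterns. For arbitrary distributions, Klivans and Servedio [6] learn polynomial-size DNFs in time $2^{\tilde O(n^{1/3})}$, and Daniely and Shalev-Shwartz [7] give evidence that polynomial time is impossible. For the uniform distribution, Verbeurgt [8] obtains time $n^{O(\log s)}$ by enumeration, and Blum et al. [9] show that statistical query algorithms cannot do essentially better. Faster algorithms, such as those of Jackson [10] for DNFs and Blanc et al. [11] for decision trees, ask for the labels of points of their own choice. This is not possible in LAD.

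Kalai et al. [12] avoided queries by using the smoothed analysis of Spielman and Teng [13]. They learn DNFs in polynomial time when the features are *independent* and their means are randomly perturbed, and they asked whether independence can be dropped. Chandrasekaran and Klivans [14] answered this for functions of $O(\log n)$ variables under perturbed Markov random fields of logarithmic degree.

Here we treat general DNFs and allow *any* dependence among the features. We assume that the data are bounded and are recorded with Gaussian noise and a random offset. We give a pattern generation algorithm that runs in time $n\log n\cdot s^{O(\log\log s)}$ at fixed accuracy (Theorem 5.3). To our knowledge, nothing faster than enumeration has been published for this setting.

The main observation is that the numerical values, which LAD usually discards after binarization, can stand in for experiments. From them we can estimate how the labels would change if a few features were forced to be large or small. This separates features that cause the label from features that are only correlated with it. The idea is related to the regression discontinuity design [15]. Our feature-by-feature search for large interactions follows Kalai et al. [12].

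## 2. Cutpoints, patterns and logical analysis of data

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Fix a real number $B\ge1$ and put $A=B+1$. Constants, including those implied by $O(\cdot)$, may depend on $B$. Running times count operations on real numbers.

**Definition 2.1.** A *literal* is a condition $bx_i\ge t$ on $x\in\mathbb R^n$, where $i\in[n]$, $b\in\{-1,1\}$, and the *cutpoint* $t$ lies in $[-B,B]$. A *term* is a conjunction of literals on distinct features, and its *degree* is the number of its literals. A *subterm* is obtained by deleting literals. A DNF is a disjunction of terms.

We identify a term with its indicator function and write $1$ for the empty term. Taking all cutpoints to be zero gives the usual Boolean DNFs in the signs of the features.

**Definition 2.2.** A measurable function $f:\mathbb R^n\to\{0,1\}$ is *saturated* if its value does not change when one coordinate moves within $(B,\infty)$ or within $(-\infty,-B)$. A term $T$ is a *pattern* of $f$ if $T\le f$.

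Every DNF is saturated, and its terms are patterns of it. We write $\bar f=1-f$.

**Definition 2.3.** A *signed set* $Q$ is a set of pairs $(i,b)\in[n]\times\{-1,1\}$ with distinct features $i$. The point $x^Q$ is obtained from $x$ by setting $x_i=bA$ for each $(i,b)\in Q$.

Forgetting the cutpoints of a term gives a signed set $Q$, and every point $x^Q$ satisfies that term.

## 3. The smoothed PAC learning model

**Definition 3.1.** Let $\mu$ be any distribution on $[-B,B]^n$, let $f$ be a saturated target function, and let $0<\rho\le1$. After these are fixed, an *offset* $\theta$ is drawn once, uniformly from $[-\rho,\rho]^n$. The training set consists of independent examples $(X,f(X))$, where
$$X=Z+\theta+G,\qquad Z\sim\mu,\qquad G\sim N(0,I_n),$$
and $Z$ and $G$ are independent. The out-of-sample error of $g$ is $E_{\rm out}(g)=\Pr_\theta[g(X)\ne f(X)]$.

Here $\Pr_\theta$ and $\mathbb E_\theta$ refer to $X$ with the offset held fixed. The learner is not given $\mu$, $\theta$ or $Z$. Data in $[-1,1]^n$ with noise of known standard deviation $\sigma\le1$ correspond, after scaling, to $B=1/\sigma$.

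Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\eta=\Phi(-2B-1)$. Given $Z$, the coordinates of $X$ are independent, and each event $bX_i>B$ has probability at least $\eta$. Hence each literal holds with conditional probability between $\eta$ and $1-\eta$.

For a number of terms $s$ and for $\varepsilon,\delta\in(0,1/2]$, put
$$w=\lceil\eta^{-1}\ln(16s/\varepsilon)\rceil,\qquad \Lambda=\frac{w}{\varepsilon\delta\rho}.\tag{1}$$
Since $\eta<1/740$, we have
$$\Lambda\ge w\ge\max\{2000,2/\eta\},\qquad s(1-\eta)^w\le\frac{\varepsilon}{16},\qquad e^{-w}\le\Big(\frac{\varepsilon}{16s}\Big)^{700}.\tag{2}$$

We use two known inequalities.

**Theorem 3.2** (Rio [16])**.** *If $q\ge2$, $U,V\in L^q$ and $\mathbb E[V\mid U]=0$, then $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$.*

**Theorem 3.3** (Pólya; see [17])**.** *If $p$ is a monic complex polynomial of degree $m\ge1$, then the set of real $t$ with $|p(t)|\le(\xi/4)^m$ has length at most $\xi$.*

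The next two lemmas control the dependence on the offset. We write $|\cdot|$ for the Euclidean norm.

**Lemma 3.4.** *Let $u:\mathbb R^n\to[0,1]$ be measurable. Then $\theta\mapsto\mathbb E_\theta u(X)$ extends to an entire function on $\mathbb C^n$. For $\theta\in\mathbb R^n$ and $\zeta\in\mathbb C^n$,*
$$|\mathbb E_\zeta u|\le e^{|\zeta-\theta|^2/2}.\tag{3}$$
*If $|\zeta-\theta|^2\le1/w$, then*
$$|\mathbb E_\zeta u|\le5\max\{\mathbb E_\theta u,\,e^{-w}\}.\tag{4}$$

**Proof.** With $\Delta=\zeta-\theta$, the extension is $\mathbb E_\theta[u(X)\exp(\sum_iG_i\Delta_i-\frac12\sum_i\Delta_i^2)]$. For $q\ge1$ the exponential has $L^q$ norm at most $e^{q|\Delta|^2/2}$. Taking $q=1$ gives (3). Taking $q=w$, Hölder's inequality gives the bound $e^{1/2}(\mathbb E_\theta u)^{1-1/w}$, which implies (4). $\square$

The second lemma is a variant of Cartan's minimum modulus estimate [18]. We prove the form that we need.

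**Lemma 3.5.** *Let $\mathcal C\subset\mathbb R^d$ be an axis-parallel cube of side $\gamma$, all of whose points are within distance $L\ge\gamma$ of $a\in\mathbb R^d$. Let $R\ge100$ and $D\ge1$. Suppose that $F$ is entire and that $|F(\zeta)|\le R^D|F(a)|$ whenever $|\zeta-a|\le RL$. Then, for $0<\xi<1$, all but a fraction $\xi$ of the points $\theta\in\mathcal C$ satisfy*
$$|F(\theta)|\ge\Big(\frac{\xi^2\gamma}{400\,dL}\Big)^{2D}|F(a)|.$$

**Proof.** We may assume that $F(a)=1$. First let $H$ be an entire function of one variable with $H(0)=1$ and $|H|\le R^D$ on $|t|\le R$. We claim that, for $0<\xi'<1$,
$$|H(t)|\ge(\xi'/50)^{2D}\quad\text{on }[0,1],\text{ outside a set of length at most }\xi'.\tag{5}$$

Let $z_1,\dots,z_m$ be the zeros of $H$ in $|t|\le\sqrt R$, counted with multiplicity. Put
$$\beta_j(t)=\frac{R(t-z_j)}{R^2-\bar z_jt},\qquad H_0=\frac{H}{\beta_1\cdots\beta_m}.$$
Since $|\beta_j|=1$ on $|t|=R$, we have $|H_0|\le R^D$ in that disc. Also $|H_0(0)|\ge R^{m/2}$, so $m\le2D$.

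The function $\ln(R^D/|H_0|)$ is nonnegative and harmonic in $|t|<\sqrt R$, and is at most $D\ln R$ at zero. By Harnack's inequality, on $[0,1]$ it exceeds its value at zero by at most $2D\ln R/(\sqrt R-1)\le2D$. Thus $|H_0(t)/H_0(0)|\ge e^{-2D}$ there.

Moreover, $|\beta_j(t)/\beta_j(0)|\ge|t-z_j|/(2|z_j|)$ on $[0,1]$. This is at least $1/4$ if $|z_j|\ge2$, and at least $|t-z_j|/4$ otherwise. By Theorem 3.3, $|H(t)|\ge e^{-2D}(\xi'/16)^{2D}$ outside a set of length at most $\xi'$. This proves (5).

Now put $t_0=\xi\gamma/(4dL)$, and let $\mathcal E\subset\mathbb R^d$ be the set where the asserted inequality fails. Choose $\theta\in\mathcal C$ and $t\in[1-t_0,1]$ uniformly. Applying (5) to $H(t)=F(a+t(\theta-a))$ with $\xi'=\xi t_0/2$ shows that $a+t(\theta-a)\in\mathcal E$ with probability at most $\xi/2$.

Hence, for some $t$, the set $\mathcal E$ occupies at most a fraction $\xi/2$ of the cube $\mathcal C_t=a+t(\mathcal C-a)$. This cube is no larger than $\mathcal C$, and its faces are within $t_0L$ of those of $\mathcal C$. So it misses at most a fraction $2dt_0L/\gamma=\xi/2$ of $\mathcal C$. $\square$

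## 4. Generating patterns

For a term $P$ and a signed set $Q$ with no feature in common, define the *effect*
$$\Psi_\theta(P,Q)=\sum_{S\subseteq Q}(-1)^{|Q|-|S|}\,\mathbb E_\theta\big[P(X)\bar f(X^S)\big].\tag{6}$$
In particular, ${\rm fp}_\theta(P)=\Psi_\theta(P,\emptyset)$ is the probability that $P$ accepts a false point. Throughout this section $\theta\in[-\rho,\rho]^n$ is fixed.

We show three facts. An incomplete pattern has an extension of large effect, few extensions have large effect, and effects can be estimated from the training set.

**Lemma 4.1.** *Let $T$ be a pattern of degree at most $w$, and let $P$ be a subterm with ${\rm fp}_\theta(P)>0$. Some nonempty set of the remaining literals of $T$ has a signed set $Q$ with*
$$|\Psi_\theta(P,Q)|\ge\frac{{\rm fp}_\theta(P)}{w\binom w{|Q|}}.$$

**Proof.** Let $S$ be the signed set of all the remaining literals. If $P(x)=1$, then $x^S$ satisfies $T$, and so $\bar f(x^S)=0$. By Möbius inversion, $\sum_{Q\subseteq S}\Psi_\theta(P,Q)=0$. Therefore, for some $k\in[w]$, the absolute values of the summands with $|Q|=k$ add up to at least ${\rm fp}_\theta(P)/w$. $\square$

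The next lemma adapts the level-$k$ inequality for Boolean functions [19].

**Lemma 4.2.** *Let $P$ be a term, and let $S$ and $Q$ denote signed sets that avoid its features. Then*
$$\mathbb E_\theta[P(X)\bar f(X^S)]\le\eta^{-|S|}\,{\rm fp}_\theta(P),\tag{7}$$
$$\sum_{|Q|=k}\Psi_\theta(P,Q)^2\le(2w/\eta^2)^k\,{\rm fp}_\theta(P)^{2-2/w}.\tag{8}$$

**Proof.** Put $\chi_{i,b}=\mathbf 1[bX_i>B]/\Pr_\theta[bX_i>B\mid Z]$. By saturation and conditional independence,
$$\mathbb E_\theta[P(X)\bar f(X^S)]=\mathbb E_\theta\Big[P(X)\bar f(X)\prod_{(i,b)\in S}\chi_{i,b}\Big].$$
This gives (7). It also gives $\Psi_\theta(P,Q)=\mathbb E_\theta[P\bar f\,\phi_Q]$, where $\phi_Q=\prod_{(i,b)\in Q}\phi_{i,b}$ and $\phi_{i,b}=\chi_{i,b}-1$. Given $Z$, each $\phi_{i,b}$ has mean zero and absolute value at most $1/\eta$.

Let $Y=\sum_Qc_Q\phi_Q$ with constant coefficients, and condition on $Z$. Write $Y=Y_0+\phi_{n,1}Y_1+\phi_{n,-1}Y_{-1}$, where $Y_0$ and $Y_{\pm1}$ do not involve $X_n$. Theorem 3.2 gives
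$$\|Y\|_w^2\le\|Y_0\|_w^2+(2w/\eta^2)\big(\|Y_1\|_w^2+\|Y_{-1}\|_w^2\big).$$
By induction on $n$, $\|Y\|_w^2\le\sum_Q(2w/\eta^2)^{|Q|}c_Q^2$. This bound does not depend on $Z$, so it also holds without conditioning.

Take $c_Q=\Psi_\theta(P,Q)$ for the sets in (8), and $c_Q=0$ otherwise. By Hölder's inequality,
$$\sum_Qc_Q^2=\mathbb E_\theta[P\bar f\,Y]\le{\rm fp}_\theta(P)^{1-1/w}(2w/\eta^2)^{k/2}\Big(\sum_Qc_Q^2\Big)^{1/2},$$
which is (8). $\square$

The weights $\chi_{i,b}$ depend on the hidden point $Z$. We replace their products by a signed weight that works for every $Z$.

**Lemma 4.3.** *For $k\le w$ and $0<\xi<1$ there is a function $\kappa:\mathbb R^k\to\mathbb R$, vanishing outside $[A,\infty)^k$, such that*
$$|\mathbb E\,\kappa(y+G)-1|\le\xi\qquad\text{for all }y\in[-A,A]^k,$$
*where $G\sim N(0,I_k)$. Both $\sup|\kappa|$ and the time needed to evaluate $\kappa$ are at most $(2^w/\xi)^{O(1)}$.*

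**Proof.** We start in one dimension. Let $m$ be an integer larger than a suitable constant $m_0$. For $0\le j\le m$ define
$$h_j(x)=\frac{m^{j+1}}{\varphi(x)}\sum_{l=0}^j(-1)^{j-l}\binom jl\,\mathbf 1\Big[A+\frac lm\le x<A+\frac{l+1}m\Big].$$
Put $v=m(e^{y/m}-1)$. Since $\varphi(x-y)=\varphi(x)e^{xy-y^2/2}$, integration gives
$$\mathbb E\,h_j(y+G)=\frac{v^j}{\psi(v)},\qquad\text{where }\psi(v)=\frac yv\,e^{y^2/2-Ay},\quad y=m\ln(1+v/m).$$

With $\psi(0)=1$, the function $\psi$ is holomorphic in $|v|<m$. On $|v|=\sqrt m$ we have $|y|\le2\sqrt m$, and hence $|\psi|\le e^{3m}$. Its Taylor coefficients therefore satisfy $|c_j|\le e^{3m}m^{-j/2}$. For $y\in[-A,A]$ we have $|v|\le2A$ and $1/\psi(v)=O(1)$. Thus $\lambda=\sum_{j\le m}c_jh_j$ satisfies
$$|\mathbb E\,\lambda(y+G)-1|\le O(e^{3m})\sum_{j>m}(2A/\sqrt m)^j\le m^{-m/3},\qquad\sup|\lambda|\le m^{2m}.$$

For an integer $r\ge0$, let $\lambda_r$ be this function for the least $m>m_0$ with $m^{-m/3}\le4^{-r}$. Then $m^m\le2^{O(r+1)}$. Put $\omega_0=\lambda_0$ and $\omega_r=\lambda_r-\lambda_{r-1}$ for $r\ge1$. For $y\in[-A,A]$ we obtain
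$$\sup|\omega_r|\le2^{O(r+1)},\qquad|\mathbb E\,\omega_r(y+G)|\le5\cdot4^{-r},\qquad\sum_{r\ge0}\mathbb E\,\omega_r(y+G)=1.$$

We combine coordinates by the construction of Smolyak [20]:
$$\kappa(x)=\sum_{r_1+\dots+r_k\le J}\ \prod_{i=1}^k\omega_{r_i}(x_i),\qquad J=\lceil\log_2(10^w/\xi)\rceil.$$
The error in the expectation is at most
$$\sum_{r_1+\dots+r_k>J}5^k4^{-(r_1+\dots+r_k)}\le10^k2^{-J}\le\xi.$$
There are at most $2^{J+k}$ summands in $\kappa$. Each is bounded by $2^{O(J+k)}$ and can be evaluated within that time. $\square$

For a signed set $S$, write $\kappa_S(X)=\kappa\big((bX_i)_{(i,b)\in S}\big)$, with $\kappa_\emptyset=1$. By saturation and conditional independence,
$$\mathbb E_\theta[P(X)\bar f(X)\kappa_S(X)\mid Z]=\mathbb E_\theta[P(X)\bar f(X^S)\mid Z]\cdot\mathbb E_\theta[\kappa_S(X)\mid Z].\tag{9}$$
The last factor is within $\xi$ of $1$. So each expectation in (6) can be estimated by a sample average, although the labels of the points $X^S$ are never seen.

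We can now state the algorithm. Let $\Gamma\subset[-B,B]$ be a grid of $O(w/\varepsilon)$ points that contains $\pm B$ and has mesh at most $\eta\varepsilon/(16w)$. A *grid term* is a term of degree at most $w$ with cutpoints in $\Gamma$. Let $K\ge61$ be a constant, to be fixed in Lemma 5.2, and put $\tau=\Lambda^{-(K+1)w}$. Let $\widehat\Psi(P,Q)$ be the estimate of (6) obtained from (9) with $\xi=2^{-w-1}\tau$.

> **Algorithm 1.** Start with an empty list $\mathcal L$ and call Grow$(1)$. Then, $r=\lceil s\ln(16/\varepsilon)\rceil$ times, select a term of $\mathcal L$ that covers the most true training points not yet covered. Output the disjunction $g$ of the selected terms, or $g=0$ if $\mathcal L$ is empty.
>
> Grow$(P)$:
>
> 1. If $\widehat\Psi(P,\emptyset)\le e^{-w/2}$, add $P$ to $\mathcal L$ and return.
> 2. Put $\mathcal Q_0=\{\emptyset\}$. For $k=1,\dots,w-\deg P$, form every signed set $Q$ that avoids the features of $P$ and adds one pair to a member of $\mathcal Q_{k-1}$. Put it in $\mathcal Q_k$ if $|\widehat\Psi(P,Q)|\ge2\tau$.
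> 3. For each $k\ge1$, each $Q\in\mathcal Q_k$ with $|\widehat\Psi(P,Q)|\ge\Lambda^{-60k}\widehat\Psi(P,\emptyset)$, and each grid term $P'$ with signed set $Q$, call Grow$(P\wedge P')$.

Call the training set *accurate* if two conditions hold:

- $|\widehat\Psi(P,Q)-\Psi_\theta(P,Q)|\le\tau$ for all grid terms $P$ and all $Q$ with $|Q|\le w$;
- for every disjunction $g$ of at most $r$ grid terms, the frequency of the event $g=f=1$ is within $\varepsilon/16$ of its probability.

There are $(n\Lambda)^{O(w)}$ such pairs and $(n\Lambda)^{O(rw)}$ such disjunctions. By Lemma 4.3, Hoeffding's inequality and a union bound, a training set of size $N=\Lambda^{O(w)}\log n$ is accurate with probability at least $1-\delta/2$.

**Definition 4.4.** The offset $\theta$ *exposes* a grid term $T$ if there are subterms $P_0=1,P_1,\dots,P_m$ of $T$ with the following properties. Each $P_{j+1}$ adds to $P_j$ literals with signed set $Q_j\ne\emptyset$, and

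(a) $|\Psi_\theta(P_j,Q_j)|\ge\Lambda^{-59|Q_j|}\,{\rm fp}_\theta(P_j)$ for $j<m$;

(b) for $j<m$ and some ordering of $Q_j$, every nonempty initial segment $Q'$ has $|\Psi_\theta(P_j,Q')|\ge\Lambda^{-Kw}$;

(c) ${\rm fp}_\theta(P_m)\le5e^{-w}$.

**Lemma 4.5.** *On an accurate training set of size $N$, Algorithm 1 runs in time $\Lambda^{O(w)}n\log n$. Every $P\in\mathcal L$ has ${\rm fp}_\theta(P)\le2e^{-w/2}$, and $\mathcal L$ contains a subterm of every exposed grid term.*

**Proof.** The bound on ${\rm fp}_\theta(P)$ follows from Step 1. If a call continues past Step 1, then
$$\tau\le\tfrac1{10}\Lambda^{-60w}\,\widehat\Psi(P,\emptyset).\tag{10}$$

Suppose that $T$ is exposed and that Grow$(P_j)$ is called. If it stops at Step 1, a subterm of $T$ is listed. Otherwise $j<m$ by (c). By (b), Step 2 finds $Q_j$. By (a) and (10), Step 3 calls Grow$(P_{j+1})$. Induction proves the last assertion.

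For the running time, consider a call that continues past Step 1, so that ${\rm fp}_\theta(P)\ge e^{-w}$. Every member of $\mathcal Q_k$ with $k\ge1$ has effect at least $\tau$ in absolute value. Thus $|\mathcal Q_k|\le\Lambda^{O(w)}$ by (8), and Step 2 takes time $\Lambda^{O(w)}nN$.

By (10), a set used in Step 3 has $|\Psi_\theta(P,Q)|\ge\frac12\Lambda^{-60k}{\rm fp}_\theta(P)$. By (8), at most $4e^2\Lambda^{120k}(2w/\eta^2)^k$ sets of size $k$ have this property. Counting the cutpoints as well, at most $\Lambda^{Ck}$ recursive calls add exactly $k$ literals, for a constant $C$. There are $2^w$ sequences of positive integers with sum at most $w$. Hence there are at most $2^w\Lambda^{Cw}$ calls in all. The final selection also fits within the stated time. $\square$

## 5. LAD as a smoothed PAC learner

We first show that the grid is fine enough. Its mesh depends only logarithmically on $s$, so a union bound over the terms would not suffice.

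**Lemma 5.1.** *Let $f_0$ be a DNF whose terms have degree at most $w$. Rounding every cutpoint up to $\Gamma$ changes $f_0(X)$ with probability at most $\varepsilon/16$, for every $\theta\in[-\rho,\rho]^n$.*

**Proof.** Let $f_j$ be the result of rounding on the features $1,\dots,j$, and put $\ell=\eta\varepsilon/(16w)$. Rounding only shrinks terms. Let $\mathcal A_j$ be the event that $f_j(X)=1$ and every satisfied term of $f_j$ involves feature $j$.

Condition on $Z$ and on all coordinates of $X$ except $X_j$. Suppose that $f_{j-1}$ and $f_j$ differ somewhere on the resulting line. Then no term avoiding feature $j$ is satisfied there. So $f_{j-1}$ is the indicator of a union of one or two half-lines, and rounding shortens each by at most $\ell$. The two functions thus differ with conditional probability at most $\ell$, while $\mathcal A_j$ has conditional probability at least $\eta$. Therefore
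$$\Pr\nolimits_\theta[f_{j-1}\ne f_j]\le(\ell/\eta)\Pr\nolimits_\theta[\mathcal A_j].$$

A point lies in at most $w$ of the events $\mathcal A_j$. To see this, take the largest such $j$ and a term of $f_j$ that the point satisfies. The corresponding term is satisfied in every earlier $f_i$, so it involves every $i$ for which $\mathcal A_i$ holds. Summing over $j$ gives the bound $\ell w/\eta=\varepsilon/16$. $\square$

Next we use the randomness of the offset. Divide $[-\rho,\rho]$ into equal intervals of length $\gamma\in[\Lambda^{-2}/2,\Lambda^{-2}]$. A *cell* is a product of such intervals.

**Lemma 5.2.** *The constant $K$ can be chosen so that the following holds. Let $T$ be a grid term that is a pattern of $f$, and let $V$ be its set of features. Condition on the coordinates of $\theta$ outside $V$ and on the cell containing $(\theta_i)_{i\in V}$. Then $\theta$ fails to expose $T$ with probability at most $\varepsilon\delta/1000$.*

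**Proof.** Only the coordinates in $V$ vary in this proof. Let $c$ be the offset at the center of the cell. We choose the subterms at $c$, so that they do not depend on the position of $\theta$ in the cell.

Start with $P_0=1$. While ${\rm fp}_c(P_j)>e^{-w}$, take the lexicographically first $Q_j$ given by Lemma 4.1 at $c$, and add the corresponding literals of $T$. This process ends, and $\sum_j|Q_j|\le w$. By (4), condition (c) holds throughout the cell.

Fix $j$, and write $P=P_j$, $Q=Q_j$ and $k=|Q|$. Lemma 4.1 gives
$$|\Psi_c(P,Q)|\ge w^{-2k}\,{\rm fp}_c(P)\qquad\text{and}\qquad|\Psi_c(P,Q)|\ge e^{-2w}.\tag{11}$$

*Condition (a).* Put $F(\zeta)=\Psi_\zeta(P,Q)$, $L=\gamma\sqrt w$ and $R=\Lambda$, so that $(RL)^2\le1/w$. For $|\zeta-c|\le RL$, inequalities (4), (7) and (11) give
$$|F(\zeta)|\le5(2/\eta)^k\,{\rm fp}_c(P)\le\Lambda^{4k}|F(c)|.$$
Apply Lemma 3.5 with $a=c$, $D=4k$ and $\xi=\Lambda^{-2}$. Except with probability $\Lambda^{-2}$,
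$$|F(\theta)|\ge\Lambda^{-56k}|F(c)|\ge\Lambda^{-58k}\,{\rm fp}_c(P).$$
Since ${\rm fp}_\theta(P)\le5\,{\rm fp}_c(P)$ by (4), this gives (a).

*Condition (b).* Order $Q$ by feature, let $Q'$ be a nonempty initial segment, and put $U=Q\setminus Q'$. Now let $F(\zeta)=\Psi_\zeta(P,Q')$. We claim that there is a real offset $a$, differing from $c$ only on the features of $U$, such that
$$|a-c|^2=O(w),\qquad|F(a)|\ge e^{-O(w)}.\tag{12}$$
This offset may lie outside $[-\rho,\rho]^n$. If $U$ is empty, take $a=c$.

Otherwise, for $(i,b)\in U$ and an integer $l\ge0$, let $\nu_{i,l}$ be the law, given $Z$, of $Z_i+c_i+bl+G_i$ clipped to $[-A,A]$. Clipping does not affect $f$. As $l\to\infty$, this law tends in total variation to the point mass $\nu_{i,\infty}$ at $bA$. The Gaussian tail bound gives $\|\nu_{i,l}-\nu_{i,l-1}\|=O(e^{-l^2/4})$ in that norm.

By (6), $\Psi_c(P,Q)$ is obtained from $\Psi_c(P,Q')$ by replacing $\nu_{i,0}$ with $\nu_{i,\infty}-\nu_{i,0}$ for each feature of $U$. Telescoping each of these differences yields
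$$\Psi_c(P,Q)=\sum_{\mathbf l\in\{1,2,\dots\}^U}M_{\mathbf l},\qquad|M_{\mathbf l}|\le e^{O(w)-|\mathbf l|^2/4}.$$
Here $M_{\mathbf l}$ is a signed sum of $2^{|U|}$ values of $F$, taken at the offsets whose coordinates on $U$ are $c_i+bl_i$ or $c_i+b(l_i-1)$.

Since $\sum_{l\ge1}e^{-l^2/8}<e$, inequality (11) shows that some $\mathbf l$ has $|M_{\mathbf l}|\ge e^{-3w-|\mathbf l|^2/8}$. Comparing the two bounds on $M_{\mathbf l}$ gives $|\mathbf l|^2=O(w)$. One of the corresponding $2^{|U|}$ offsets therefore satisfies (12).

By (3), $|F(\zeta)|\le2^we^{|\zeta-a|^2/2}$. So Lemma 3.5 applies with $L=|a-c|+1$, $R=100$, $D=O(w)$ and $\xi=\Lambda^{-2}$. It gives $|F(\theta)|\ge\Lambda^{-Kw}$ except with probability $\Lambda^{-2}$, where $K\ge61$ depends only on $B$.

Over all $j$ and all initial segments there are at most $2w$ exceptional events. Their total probability is at most $2w\Lambda^{-2}\le\varepsilon\delta/1000$. $\square$

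We can now prove the main result.

**Theorem 5.3.** *Let $\mu$ be any distribution on $[-B,B]^n$. Let $f$ be saturated, and let $f^*$ be a disjunction of at most $s$ patterns of $f$. With probability at least $1-\delta$ over the offset and the training set, Algorithm 1 outputs a DNF $g$ with at most $\lceil s\ln(16/\varepsilon)\rceil$ terms, each of degree at most $w$, such that*
$$E_{\rm out}(g)\le E_{\rm out}(f^*)+\varepsilon\qquad\text{and}\qquad\Pr\nolimits_\theta[g=1,\ f=0]\le\varepsilon/2.$$
*It uses $W\log n$ examples and time $Wn\log n$, where*
$$W=\Big(\frac{\log_2(s/\varepsilon)}{\varepsilon\delta\rho}\Big)^{O(\log(s/\varepsilon))}.$$
*In particular, if $f$ is an $s$-term DNF, then $E_{\rm out}(g)\le\varepsilon$.*

**Proof.** Delete the terms of $f^*$ of degree greater than $w$, and round the others as in Lemma 5.1. The resulting grid terms $T_1,\dots,T_{s'}$ are patterns of $f$. By (2) and Lemma 5.1, their disjunction holds with probability at least $\Pr_\theta[f^*=1]-\varepsilon/8$.

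Let $p_i(\theta)$ be the probability that $T_i$ is the first of these terms satisfied by $X$. Then $\sum_ip_i(\theta)\le1$. Condition as in Lemma 5.2 for $T_i$. By (4), any two offsets $\theta,\theta'$ consistent with the conditioning satisfy $p_i(\theta)\le5(p_i(\theta')+e^{-w})$. Apply Lemma 5.2, average over $\theta'$, and remove the conditioning. With expectations taken over the offset, we get
$$\mathbb E\big[p_i(\theta)\,\mathbf 1[T_i\text{ is not exposed}]\big]\le\frac{\varepsilon\delta}{200}\big(\mathbb E\,p_i(\theta)+e^{-w}\big).$$
The sum over $i$ is at most $\varepsilon\delta/100$. By Markov's inequality, with probability at least $1-\delta/2$ the numbers $p_i(\theta)$ of the unexposed terms add up to at most $\varepsilon/50$.

Assume this, and assume that the training set is accurate. By Lemma 4.5, some set of at most $s$ members of $\mathcal L$ covers true points of total probability at least $\Pr_\theta[f^*=1]-\varepsilon/8-\varepsilon/50$.

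Compare the greedy selection with this set on the training data. Each step closes at least a fraction $1/s$ of the remaining deficit in covered true points. After $r$ steps the deficit is at most $\varepsilon N/16$. Using accuracy twice, we obtain
$$\Pr\nolimits_\theta[g=f=1]\ge\Pr\nolimits_\theta[f^*=1]-\frac\varepsilon8-\frac\varepsilon{50}-\frac{3\varepsilon}{16}\ge\Pr\nolimits_\theta[f^*=1]-\frac\varepsilon2.$$
Also $\Pr_\theta[g=1,f=0]\le2re^{-w/2}\le\varepsilon/2$ by (2). Since $f^*\le f$, the error bound follows.

The resource bounds follow from Lemma 4.5 and (1). The algorithm is stopped if it exceeds them, which can happen only on an inaccurate training set. $\square$

We have $W=s^{O(\log\log s)}$ whenever $\varepsilon$, $\delta$ and $\rho$ are at least $1/{\rm polylog}(s)$. For discrete data, such as Boolean vectors recorded with noise, the same bound holds even when $\varepsilon$ and $\delta$ are polynomially small.

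**Theorem 5.4.** *Fix $\rho$ and finite sets $\mathcal Z,\Gamma\subset[-B,B]$. Let $\mu$ be any distribution on $\mathcal Z^n$, and let $f$ be an $s$-term DNF with cutpoints in $\Gamma$. Put $M=s/(\varepsilon\delta)$. With probability at least $1-\delta$, a DNF $g$ with $O(s\log(1/\varepsilon))$ terms and $E_{\rm out}(g)\le\varepsilon$ can be found from random examples in time*
$$n\log n\cdot M^{O(\log\log M)}.$$
*The implied constants may depend on $\rho$, $\mathcal Z$ and $\Gamma$.*

**Proof.** Run Algorithm 1 with the given set $\Gamma$ and with $\Lambda=w=\lceil\eta^{-1}\ln(16M)\rceil$. Inequalities (2) and the results of Section 4 remain valid, and no rounding is needed. By the selection argument in Theorem 5.3, it suffices to show that, with probability at least $1-\delta/2$, every term of $f$ of degree at most $w$ is exposed.

As a function of one coordinate $t$ of the offset, an effect lies in the space $\mathcal V$ spanned by $1$ and the functions $\Phi(t+z\pm u)$, where $z\in\mathcal Z$ and $u\in\Gamma$. This is a fixed finite-dimensional space of entire functions. So the suprema over $[-\rho,\rho]$, over $\mathbb R$ and over any fixed disc are equivalent norms on it.

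Apply Lemma 3.5 with $d=1$, $\gamma=L=2\rho$ and $R=100$, taking $a$ to maximize $|F|$ on $[-\rho,\rho]$. A constant $D$ works for every $F\in\mathcal V$. Integrating the resulting tail bound, with $\alpha=1/(8D)$, gives a constant $C$ such that
$$\mathbb E_t|F(t)|^{-\alpha}\le C\big(\sup\nolimits_{\mathbb R}|F|\big)^{-\alpha}\qquad(0\ne F\in\mathcal V),\tag{13}$$
where $t$ is uniform on $[-\rho,\rho]$.

Take a term $T$ of $f$ of degree at most $w$, a subterm $P$, and signed sets $Q'\subseteq Q$ of its remaining literals. Regard $F=\Psi_\theta(P,Q')$ as a function of the offset coordinates on $Q\setminus Q'$, with the others fixed. Let $F^*$ be the supremum of $|F|$ over all real values of these coordinates. If $F^*>0$, applying (13) one coordinate at a time gives $\mathbb E(F^*/|F|)^\alpha\le C^w$.

There are at most $s4^w$ choices of $(T,P,Q',Q)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy $|F|\ge e^{-O(w)}F^*$. Now $\Psi_\theta(P,Q)$ is a signed sum of at most $2^w$ limits of values of $F$, obtained by sending offset coordinates to $\pm\infty$. Hence, for all these choices,
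$$|\Psi_\theta(P,Q')|\ge e^{-O(w)}|\Psi_\theta(P,Q)|.\tag{14}$$

Choose subterms as in Lemma 5.2, but at $\theta$ itself in place of $c$. Conditions (a) and (c) hold by construction. Condition (b) follows from (11) and (14) when $K$ is large enough. $\square$

Both perturbations in the model matter. Without the noise, taking $\mu$ on $\{-1,1\}^n$, $\rho<1$ and all cutpoints zero gives back the worst-case problem of learning DNFs. Without the offset, taking $Z=0$ and all cutpoints zero gives uniformly distributed signs, and the magnitudes carry no further information. Parities of $\lfloor\log_2s\rfloor$ signs are then possible targets, and the statistical query lower bound of [9] applies.

## 6. Conclusion

Under Gaussian measurement noise and a random offset, LAD is a feasible learner for DNFs, whatever the dependence among the features. It finds both the cutpoints and the patterns from random examples. The time is almost linear in the number of features and almost polynomial in the number of terms, and the sample size is logarithmic in the number of features.

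This does not settle the worst-case problem. Our exponent is not constant, and it grows quickly as the noise becomes small relative to the range of the data. The algorithm needs the numerical values and the noise level, and each term may constrain a feature on one side only. It remains open whether two-sided conditions can be handled in the same time, and whether polynomial time is possible when the hypothesis need not be a DNF.
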